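# Speed Limits for Constant-Step Spectral Optimizers on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral optimizer with a constant step size and no momentum keeps no state: it transforms the singular values of the current gradient and takes a step. We ask how fast such a method can be on a strongly convex quadratic in a $d\times n$ matrix. Recent work concluded that an update with a bounded gain cannot outpace gradient descent. We show that it can, by an unbounded margin, and we find three speed limits. (i) If $n\ge d$, one smooth function of the singular values, with a bounded gain, reaches any prescribed accuracy in four steps and then converges superlinearly, whatever the condition number and the dimension. No alignment between the initialization and the Hessian is needed. (ii) For every shape and every Hessian, a closed-form rescaling of the gradient attains the accelerated factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ from all but an arbitrarily small fraction of the initializations. No spectral update has a better factor uniformly in the dimension. (iii) An update that converges from every initialization is, in the worst case, essentially as slow as gradient descent.

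## 1. Introduction

Muon [1] trains a weight matrix by stepping along an approximate polar factor of its gradient or momentum. Its relatives rescale this factor [3] or use a power of the singular values [4]. Without momentum, all of them are *spectral updates*: they alter the singular values of the gradient and leave its singular vectors alone. A common explanation of their success is that this operation acts as a preconditioner. It is therefore natural to ask how much preconditioning the operation can supply by itself.

Jawanpuria, Garai, and Mishra [2] give a clean setting for this question. They run a spectral update with a constant step size on a matrix quadratic and classify it by its *gain*, the ratio of an output singular value to the input one. Below an explicit step-size threshold, a bounded gain yields linear convergence. If the gains also have a common limit at the minimizer, the asymptotic rate is that of gradient descent (GD). They conclude that a bounded gain cannot improve on this rate.

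The known faster rates use an additional resource. Ma et al. [6] remove the condition number with a decaying step size, in problems where the iteration decouples into scalar recursions. Shulgin et al. [7] obtain fast progress with a line search, as long as the error matrix stays well conditioned. GD itself is accelerated by momentum, by a schedule [8], or by random step sizes [9–11].

In this work, we show that none of these resources is needed. The iterate can store the information that an optimizer would otherwise keep in its state, and a fixed spectral update can read it back. Our contributions are three speed limits (Table 1).

- **Square and wide matrices.** A smooth shaping of the singular values, with a bounded gain, reaches any prescribed accuracy in four steps. It continues with any prescribed order below two per pair of steps (Theorem 1). The iterate holds an approximate copy of the Hessian, and an exact matrix identity squares the error of this copy. A linearly convergent version tolerates rounding errors (Proposition 2).
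- **Arbitrary shapes and Hessians.** An explicit oscillating gain attains the accelerated rate (Theorem 3). This rate is optimal on very tall matrices (Proposition 4).
- **All initializations.** If no initialization may be excluded, or if the step size respects the threshold of [2], the worst-case factor is at least $1-2/\kappa$ (Proposition 5).

The paper is theoretical, and all proofs are in the appendix.

## 2. Problem Setting and Spectral Updates

We write $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms. A scalar function acts on a symmetric matrix through its eigenvalues.

**Objective.** As in [2], we minimize
$$f(X)=\tfrac12\operatorname{tr}\big((X-X_\star)^\top H(X-X_\star)\big),\qquad X\in\mathbb R^{d\times n},\quad H\succ0 .$$
The error at iteration $t$ is $E_t=X_t-X_\star$, and the gradient is $G_t=HE_t$.

**Spectral updates.** Let $G=U\operatorname{diag}(\sigma_i)V^\top$ be a thin singular value decomposition with all $\sigma_i>0$. A spectral update is a map $\Phi(G)=U\operatorname{diag}(g_i)V^\top$ with $\Phi(0)=0$, where the numbers $g_i>0$ depend only on the singular values. Its gains are the ratios $g_i/\sigma_i$. It is a *fixed shaping* if $g_i=h(\sigma_i)$ for one scalar function $h$. With a constant step size $\alpha$,
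$$X_{t+1}=X_t-\alpha\Phi(G_t),\qquad G_{t+1}=G_t-\alpha H\Phi(G_t).\tag{1}$$

**Admissible problems.** We fix $0<\mu<L$ and call $(\alpha,H)$ *admissible* if $\mu I\preceq\alpha H\preceq LI$. An update may depend on $\mu$ and $L$, but not on $H$. We put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The best factor of GD on this class is $1-2/(\kappa+1)$. The relative error and the relative gradient norm differ by a factor of at most $\kappa$, so they have the same rate.

**Table 1.** The three speed limits.

| Shapes | Initializations | Error factor per step | Results |
|---|---|---|---|
| $n\ge d$ | singular values of $G_0$ in a prescribed range | $0$ (superlinear) | Thm. 1 |
| all, uniformly | all but a prescribed fraction | $\rho$, which is optimal | Thm. 3, Prop. 4 |
| any | all | at least $1-2/\kappa$ | Prop. 5 |

## 3. Square and Wide Matrices

We start with our main result.

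**Theorem 1 (Superlinear convergence of a fixed shaping).** *Let $K\ge1$, $0<\epsilon<1$, and $1<p<2$. There is a fixed shaping $h\in C^\infty(0,\infty)$, depending only on $\mu,L,K,\epsilon,p$, whose gain lies between two positive constants and which has the following property. Let $n\ge d$, let $(\alpha,H)$ be admissible, and let all $d$ singular values of $G_0$ lie in $[1/K,K]$. Then the iteration (1) satisfies*
$$\|G_t\|_2\le\epsilon^{\,p^{\lfloor t/2\rfloor-2}}\qquad\text{for every }t\ge4 .$$

In particular, $\|G_4\|_2\le\epsilon$. For a fixed choice such as $\epsilon=1/2$, one shaping reaches every accuracy $\epsilon'$ in $O(\log\log(1/\epsilon'))$ steps. The bound does not involve $\kappa$, $K$, $d$, or $n$, so the ranges $[\mu,L]$ and $[1/K,K]$ can be widened at no cost in iterations. A random initialization with a density satisfies the hypothesis with probability tending to one as $K\to\infty$. By contrast, momentum methods and conjugate gradients are limited to the factor $\rho$ on large square problems (Appendix D).

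**Reduction.** We work with $A=\alpha H/(2L)$, construct $h$ for the iteration $G^+=G-A\Phi(G)$, and divide $h$ by $2L$ at the end. With $\ell=1/(2\kappa)$, we have $\ell I\preceq A\preceq\frac12I$. A gradient of rank $d$ factors as $G=SQ$, where $S=(GG^\top)^{1/2}$ and $QQ^\top=I$. Then $\Phi(G)=h(S)Q$, and
$$G^+=MQ,\qquad M=S-Ah(S).\tag{2}$$
The matrices $S$ and $A$ need not commute.

**The shaping.** Let
$$J=[\ell/2,\,3/5],\qquad w(\lambda)=\sqrt{1-\lambda^2},\qquad u(\lambda)=1/w(\lambda).$$
We choose well-separated scales $\eta>a_0>a_1>\cdots$ tending to zero and define $h$ on the disjoint bands of Table 2. Between the bands, we interpolate smoothly.

**Table 2.** The shaping. Here $\lambda\in J$ and $k\ge0$.

| Step | Singular value $\sigma$ | $h(\sigma)$ | Next $S$, approximately |
|---|---|---|---|
| polar | $\sigma\in[1/K,K]$ | $\eta$ | $\eta A$ |
| transfer | $\sigma=\eta\lambda$ | $(\sigma-a_0u(\lambda))/\lambda$ | $a_0u(A)$ |
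| squaring | $\sigma=a_ku(\lambda)$ | $\sqrt{\sigma^2-a_k^2}$ | $a_kw(A)$ |
| transfer | $\sigma=a_kw(\lambda)$ | $(\sigma-a_{k+1}u(\lambda))/\lambda$ | $a_{k+1}u(A)$ |

**Mechanism.** One long polar step writes the Hessian into the gradient. From then on, the left singular vectors and the singular values of the gradient encode an estimate of $A$, and the band that contains the singular values tells $h$ how to decode it. A transfer step is a Newton step with this estimate, aimed at a much smaller encoded copy of $A$.

Transfer steps alone would fail, because they shrink the copy but not its error. The remedy is the hyperbola $h(\sigma)=\sqrt{\sigma^2-a^2}$. For every symmetric $A$ and every $S\succeq aI$, it satisfies
$$MM^\top=a^2(I-A^2)+NN^\top,\qquad N=h(S)-AS.\tag{3}$$
The matrix $N$ vanishes at $S=au(A)$. A relative error $\gamma$ in the copy therefore becomes an error of order $\gamma^2$. This includes the error in the singular vectors, which $h$ never sees.

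The mechanism does not rely on exact arithmetic.

**Proposition 2 (Inexact steps).** *Let $K\ge1$ and $0<q\le(10\kappa)^{-12}K^{-2}$. There is a smooth fixed shaping with a bounded gain such that, for all $d,n,\alpha,H,G_0$ as in Theorem 1, every sequence with*
$$\|G_{t+1}-G_t+\alpha H\Phi(G_t)\|_2\le q^3\|G_t\|_2\qquad(t\ge0)$$
*satisfies $\|G_t\|_2\le\frac54\,q^{\lfloor t/2\rfloor-5/2}$ for every $t\ge2$.*

Thus $O(\log(2\kappa K))$ correct digits per step suffice for a rate that does not deteriorate with the condition number or the dimension.

## 4. Arbitrary Shapes and Hessians

When $d>n$, the gradient has too few singular vectors to hold a copy of $H$. We use the digits of its norm instead. For $\omega>0$, define
$$\Phi_\omega(G)=\frac{G}{\beta\big(\omega/\|G\|_{\mathrm F}\big)},\qquad \beta(\theta)=\frac{L+\mu}2+\frac{L-\mu}2\cos\theta .$$
This is a spectral update with all gains in $[1/L,1/\mu]$. We analyze it with $E\mapsto\alpha HE$ replaced by any self-adjoint operator $\mathcal A$ on $\mathbb R^{d\times n}$. This covers every strongly convex quadratic, including those with Kronecker-factored Hessians.

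**Theorem 3 (Acceleration without memory).** *For every $0<\delta<1$ there are $B$ and $\omega_0$, depending only on $\kappa$ and $\delta$, with the following property. Let $K>0$ and $\omega\ge\omega_0K$. Let $d,n$ be arbitrary, let $\mathcal A$ have its spectrum in $[\mu,L]$, and let $\|W\|_{\mathrm F}=1$. Then, for all $\sigma\in(0,K]$ outside a set of Lebesgue measure at most $\delta K$, the iteration $G_{t+1}=G_t-\mathcal A\Phi_\omega(G_t)$ from $G_0=\sigma W$ satisfies*
$$\|G_t\|_{\mathrm F}\le\rho^{\,t}e^{Bt^{2/3}}\|G_0\|_{\mathrm F}\qquad\text{for every }t\ge0.\tag{4}$$

Hence $\limsup_t\|E_t\|_{\mathrm F}^{1/t}\le\rho$. Since the theorem holds on every ray, any random initialization with a density satisfies (4) with probability as close to one as desired, for suitable $K$ and $\delta$.

The iteration is deterministic, but it stretches the phase $\omega/\|G_t\|_{\mathrm F}$ strongly at each step. We prove that the successive phases can be coupled with independent uniform angles. The inverse gains then follow the arcsine law, which is known to be the optimal law for independent random step sizes [9–11].

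## 5. Lower Bounds

We first show that Theorem 1 does not extend to all shapes, and that the factor in Theorem 3 cannot be lowered.

**Proposition 4 (Very tall matrices).** *Fix $n,t\ge1$ and let $d=(t+1)m$. There is an admissible $(\alpha,H)$ for which a standard Gaussian $d\times n$ matrix has the following property with probability tending to one as $m\to\infty$. If $E_0$ is any multiple of this matrix, then any $t$ spectral steps, even with different updates, give*
$$\|E_t\|_{\mathrm F}\ge\frac{\rho^{\,t}}{2\sqrt{t+1}}\,\|E_0\|_{\mathrm F}.$$

Both theorems use gains above $2/L$ when $\kappa$ is large, and both exclude some initializations. Neither feature can be avoided.

**Proposition 5 (When GD is essentially optimal).** *Let $\kappa>2$, let $(\alpha,H)$ be admissible, and let $\alpha Hv=\mu v$ with $v\ne0$.*

*(a) If all gains of $\Phi$ are at most $2/L$, then $\|v^\top E_t\|_2\ge(1-2/\kappa)^t\|v^\top E_0\|_2$ for every $E_0$.*

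*(b) If $\Phi$ converges from every initialization on every admissible problem of the given shape, then $\|E_t\|_{\mathrm F}\ge(1-2/\kappa)^t\|E_0\|_{\mathrm F}$ for every $E_0$ of the form $vz^\top$.*

## 6. Conclusion

A constant step size and a bounded gain do not confine a spectral optimizer to the rate of GD. On square and wide matrices, a fixed function of the singular values can acquire the Hessian, invert it, and converge superlinearly. Uniformly over all shapes, the best factor is exactly the accelerated one.

Our updates mark the limits of the class and are not proposed as practical optimizers. The shaping of Theorem 1 begins with a very long step, and the frequency in Theorem 3 is large. The best rate at a fixed aspect ratio $d/n>1$ remains open, as does the effect of minibatch noise.

---

**Organization of the appendix.** Appendix A compares our results with earlier ones. Appendix B proves Theorem 1 and Proposition 2, Appendix C proves Theorem 3, and Appendix D proves Propositions 4 and 5.

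## A. Relation to prior results

**Constant step sizes.** Gonon et al. [5] show that the polar map with a constant step size generically stalls on the isotropic quadratic. The class of updates and the notion of gain that we use come from [2]. The local-rate proposition of [2] is correct under its two hypotheses, a step size below the threshold and a common limit of the gains. Proposition 5(a) shows that the first hypothesis alone essentially forces the rate of GD. Theorems 1 and 3 show that a bounded gain alone does not.

**Rates free of the condition number.** Ma et al. [6] prove linear rates with geometrically decaying step sizes, through an exact or approximate decoupling. Shulgin et al. [7] show that, for a gradient of rank $d$, one polar step with a line search is exact if and only if $EE^\top$ is a multiple of the identity. Theorem 1 needs no schedule, line search, or decoupling, and its rate is superlinear. For the polar map, the recursion (2) appears in [12].

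**Methods with memory.** When $n\ge d$, two generic gradients and their iterates determine $H$. A method that stores matrices can therefore finish in a bounded number of steps, as block conjugate gradients do [13]. Newton–Muon [14] uses the input second-moment matrix explicitly, and the superlinear gradient methods of [15] store past gradients. The point of Theorem 1 is that a fixed scalar function of the singular values suffices.

**Random step sizes and chaos.** The rate $\rho$ for arcsine step sizes is due to [9–11], building on [8]. Chaotic behavior of fast gradient methods was studied numerically in [16]. The proof of Theorem 3 adapts the method of standard pairs from hyperbolic dynamics. It is closest to Blumenthal's analysis [17] of standard maps whose coefficient grows with time. Our map does not depend on time, and its expansion grows only because the iterates converge, so the two properties must be proved together. Proposition 4 is the classical Chebyshev argument [18], applied to matrix polynomials.

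## B. Proofs for square and wide matrices

In this appendix $\|\cdot\|$ is the spectral norm. We use the notation of Section 3 and note that $\ell<1/2$, $u(J)\subset(1,5/4]$, and $w(J)\subset[4/5,1)$. To cover inexact steps, we replace (2) by
$$G^+=MQ+Z,\qquad S^+=(G^+G^{+\top})^{1/2}.$$

We use three elementary facts.

- **(F1)** If $X\succeq mI$ with $m>0$ and $Y\succeq0$, then $\|X-Y\|\le\|X^2-Y^2\|/m$. Indeed, let $(X-Y)z=\nu z$ with $\|z\|=1$ and $|\nu|=\|X-Y\|$. Since $X^2-Y^2=X(X-Y)+(X-Y)Y$, we get $z^\top(X^2-Y^2)z=\nu\,z^\top(X+Y)z$.
- **(F2)** If $\|F-F_0\|\le e$, then $\|FF^\top-F_0F_0^\top\|\le e(2\|F_0\|+e)$.
- **(F3)** A symmetric $\hat A$ with $\|\hat A-A\|\le\ell/6$ has its spectrum in $J$, by Weyl's inequality.

**Lemma 6 (Squaring step).** *Let $h(\sigma)=\sqrt{\sigma^2-a^2}$ on $au(J)$, and let $\|S-au(A)\|\le\gamma a$ with $\gamma\le\ell^2/8$. Then the spectrum of $S$ lies in $au(J)$. If also $\|Z\|\le\gamma^2a$, then $S^+=aw(\hat A)$ for a symmetric $\hat A$ with spectrum in $J$ and*
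$$\|\hat A-A\|\le10\gamma^2/\ell^3 .$$

*Proof.* By scaling, let $a=1$. Since $u'(\lambda)\ge\lambda$, we have $u(\ell)-u(\ell/2)\ge3\ell^2/8\ge\gamma$ and $u(3/5)-u(1/2)\ge0.055\ge\gamma$. Weyl's inequality gives the first claim.

Write $T=h(S)$, $M=S-AT$, and $N=T-AS$. Then
$$MM^\top=S^2-STA-ATS+AT^2A,\qquad NN^\top=T^2-TSA-AST+AS^2A .$$
Since $ST=TS$ and $S^2-T^2=I$, subtraction gives (3).

The identity $u(\lambda)^2-1=\lambda^2u(\lambda)^2$ yields $T^2-(Au(A))^2=S^2-u(A)^2$. This matrix has norm at most $(\|S\|+\|u(A)\|)\gamma\le5\gamma/2$. As $Au(A)\succeq\ell I$, (F1) gives $\|T-Au(A)\|\le5\gamma/(2\ell)$. Hence
$$\|N\|\le\frac{5\gamma}{2\ell}+\frac\gamma2\le\frac{3\gamma}\ell\le\ell .$$
In particular $NN^\top\preceq A^2$, so $\|M\|\le1$ by (3). Now (3) and (F2) give
$$\big\|I-(S^+)^2-A^2\big\|\le\frac{9\gamma^2}{\ell^2}+3\gamma^2\le\frac{10\gamma^2}{\ell^2}\le\frac{\ell^2}6 .$$
So $I-(S^+)^2$ is positive definite. Let $\hat A$ be its square root. Then $S^+=w(\hat A)$, and (F1) gives $\|\hat A-A\|\le10\gamma^2/\ell^3\le\ell/6$. By (F3), the spectrum of $\hat A$ lies in $J$. ∎

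**Lemma 7 (Transfer step).** *Let $\phi$ be either $w$ or the identity function, let $0<b\le a\ell/5$, and let*
$$h(a\phi(\lambda))=\frac{a\phi(\lambda)-bu(\lambda)}\lambda,\qquad\lambda\in J.$$
*The gain of $h$ on $a\phi(J)$ lies in $[5/6,\,2/\ell]$. Suppose that $S=a\phi(\hat A)$ for a symmetric $\hat A$ with spectrum in $J$, and that $\|\hat A-A\|\le\delta$, $\|Z\|\le a\delta$, and $12a\delta/\ell\le b$. Then*
$$\|S^+-bu(A)\|\le12a\delta/\ell .$$

*Proof.* On $J$ we have $0<bu\le a\ell/4\le a\phi/2$. The gain at $a\phi(\lambda)$ therefore lies in $[1/(2\lambda),1/\lambda]\subset[5/6,2/\ell]$. Since $\phi\le1$, we also have $\|h(S)\|\le2a/\ell$.

The definition of $h$ gives $S=\hat Ah(S)+bu(\hat A)$, so
$$M=bu(\hat A)+(\hat A-A)h(S).$$
The power series of $u$ has nonnegative coefficients, and $\|\hat A^j-A^j\|\le j(3/5)^{j-1}\delta$. Hence $\|u(\hat A)-u(A)\|\le u'(3/5)\delta\le2\delta$. It follows that
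$$\|G^+-bu(A)Q\|\le(2b+2a/\ell+a)\delta\le3a\delta/\ell=:e .$$
As $e\le b$, (F2) gives $\|(S^+)^2-b^2u(A)^2\|\le4be$. Since $bu(A)\succeq bI$, (F1) gives $\|S^+-bu(A)\|\le4e$. ∎

We now chain the steps. Put
$$D=120/\ell^4,\qquad R=48DK/\ell^2\le(10\kappa)^6K .$$

**Lemma 8 (Chain of scales).** *Let $a_k>0$ and $0<x_k\le1$, $k\ge0$, satisfy*
$$x_0a_0\ge R,\qquad a_{k+1}\le\ell a_k/5,\qquad x_k^2a_k\le x_{k+1}a_{k+1},$$
*and suppose that no interval $[\frac45a_k,\frac54a_k]$ meets $[1/K,K]$. Let $\eta=5a_0/\ell$. Then Table 2 extends to a shaping $h\in C^\infty(0,\infty)$ whose gain lies between two positive constants.*

*Suppose further that all $d$ singular values of $G_0$ lie in $[1/K,K]$, and that the step errors satisfy $\|Z_t\|\le\tau\|G_t\|$, where $0\le\tau\le K/\eta$ and $\tau\le x_k^2/(2D^2)$ for all $k$. Then*
$$\max\{\|G_{2k+2}\|,\|G_{2k+3}\|\}\le\tfrac54a_k\qquad\text{for all }k\ge0 .$$

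*Proof.* *Step 1. The shaping.* The bands $[1/K,K]$, $\eta J$, $a_ku(J)$, and $a_kw(J)$ are compact intervals that accumulate only at zero. They are disjoint, by the hypotheses and because $\eta J$ begins at $5a_0/2>K$. The gain lies in $[\eta/K,\eta K]$ on the polar band, in $J$ on the squaring bands, and in $[5/6,2/\ell]$ on the transfer bands. Each formula is smooth on a neighborhood of its band. Using smooth cutoffs on small disjoint neighborhoods, we join these gains to the constant gain $1$. The result is smooth and lies between two positive constants.

*Step 2. The first two iterations.* We have $G_1=-\eta AQ_0+G_0+Z_0$ and $\|G_0+Z_0\|\le2K$. By (F2),
$$\|S_1^2-\eta^2A^2\|\le2K(\eta+2K)\le4K\eta .$$
By (F1), $S_1=\eta\hat A$ with $\|\hat A-A\|\le\delta:=4K/(\ell\eta)$. Since $a_0\ge R$, we have $\delta\le\ell/6$, so the spectrum of $\hat A$ lies in $J$. Moreover, $\|Z_1\|\le\tau\eta\le K\le\eta\delta$ and
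$$12\eta\delta/\ell=R/D\le x_0a_0/D\le a_0 .$$
Lemma 7, with $a=\eta$, $b=a_0$, and $\phi$ the identity, gives the case $k=0$ of
$$\|S_{2k+2}-a_ku(A)\|\le x_ka_k/D.\tag{5}$$

*Step 3. Induction.* Assume (5) and put $\gamma=x_k/D\le\ell^2/8$. The first claim of Lemma 6 gives $\|G_{2k+2}\|\le\frac54a_k$, hence $\|Z_{2k+2}\|\le\gamma^2a_k$. The second claim gives $S_{2k+3}=a_kw(\hat A)$, where $\hat A$ has its spectrum in $J$ and $\|\hat A-A\|\le\delta:=10\gamma^2/\ell^3$. Thus $\|G_{2k+3}\|\le a_k$ and $\|Z_{2k+3}\|\le a_k\delta$. Finally,
$$12a_k\delta/\ell=x_k^2a_k/D\le x_{k+1}a_{k+1}/D\le a_{k+1}.$$
Lemma 7, with $a=a_k$, $b=a_{k+1}$, and $\phi=w$, gives (5) for $k+1$. ∎

**Proof of Theorem 1.** Let $\nu=(p-1)/(2-p)$, so that $2\nu+1=p(\nu+1)$. Choose
$$a_1=\min\Big\{\frac\epsilon2,\ \frac1{2K},\ \Big(\frac\ell5\Big)^{1/(p-1)}\Big\},\qquad a_{k+1}=a_k^{\,p},\qquad x_k=a_k^{\,\nu}\qquad(k\ge1).$$
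Put $a_0=R^2/(x_1a_1)$ and $x_0=R/a_0$. Then $x_k\le1$, $x_k^2a_k=x_{k+1}a_{k+1}$, and $a_{k+1}\le\ell a_k/5$ for all $k\ge0$. Also $\frac45a_0>K$ and $\frac54a_1<1/K$. Lemma 8 therefore applies with $\tau=0$. For $t\ge4$ and $k=\lfloor t/2\rfloor-1$, it gives
$$\|G_t\|\le\tfrac54(\epsilon/2)^{p^{k-1}}\le\epsilon^{\,p^{k-1}}.\qquad∎$$

**Proof of Proposition 2.** The hypothesis gives $q^{-1/2}\ge R$. Take $a_k=q^{k-3/2}$, $x_k=q$, and $\tau=q^3$. Then $x_0a_0\ge R$, $a_{k+1}/a_k=q\le\ell/5$, and $x_k^2a_k=x_{k+1}a_{k+1}$. The bands avoid $[1/K,K]$ because $a_1\ge R$ and $a_2\le1/R$. Finally, $\tau\le q^2/R^2\le q^2/(2D^2)$ and $\tau\le K\ell q^{3/2}/5=K/\eta$. Lemma 8 gives the claim. ∎

## C. Proof of the acceleration theorem

In this appendix $\|\cdot\|$ is the Frobenius norm. Dividing $\mathcal A$ and $\beta$ by $L$ does not change the iteration, so we take $L=1$. The constants $c>0$ and those in $O(\cdot)$ depend only on $\kappa$.

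The proof has three parts. Lemma 9 treats phases that stay close to independent uniform angles. Lemma 10 shows that one step stretches most of a half-period of phases almost linearly over many half-periods. We then use this stretching to couple the true phases with independent ones.

We use two published results.

- *Equalization* [11, Lemma 2.2]. If $\xi$ is uniform on $(0,\pi)$, then $\mathbb E\log|1-\lambda/\beta(\xi)|=\log\rho$ for every $\lambda\in[\mu,1]$.
- *The Dvoretzky–Kiefer–Wolfowitz–Massart inequality.* The supremum distance between a distribution function and the empirical one of $t$ independent samples exceeds $x$ with probability at most $2e^{-2tx^2}$.

**Lemma 9 (Nearly independent phases).** *Let $\xi_0,\xi_1,\ldots$ be independent and uniform on $(0,\pi)$, and let $\delta'>0$. There are $B=B(\kappa,\delta')$ and an event $\mathcal E$ of probability at least $1-\delta'$ on which the following holds. For all $t\ge1$ and all $\vartheta_j\in[0,\pi]$ with $|\vartheta_j-\xi_j|\le(j+1)^{-2}$,*
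$$\max_{\lambda\in[\mu,1]}\ \prod_{j<t}\Big|1-\frac\lambda{\beta(\vartheta_j)}\Big|\le b_t:=\rho^{\,t}e^{Bt^{2/3}}.$$

*Proof.* Choose $B_1$ with $\sum_{t\ge1}2\exp(-2B_1^2t^{1/5})\le\delta'$. Let $\mathcal E$ be the event that, for every $t$, the empirical distribution function of $\xi_0,\ldots,\xi_{t-1}$ is within $B_1t^{-2/5}$ of the uniform one. It has probability at least $1-\delta'$.

All but at most $\sqrt t$ of the indices $j<t$ satisfy $|\vartheta_j-\xi_j|\le1/t$. On $\mathcal E$, the corresponding distance for the $\vartheta_j$ is therefore at most $\Delta_t=(B_1+2)t^{-2/5}$.

Write $\lambda=\frac{1+\mu}2+\frac{1-\mu}2x$ with $|x|\le1$, and put
$$g(\theta)=\log\frac{(1-\mu)\max\{|\cos\theta-x|,\,1/t\}}{2\beta(\theta)}\ \ge\ \log\Big|1-\frac\lambda{\beta(\theta)}\Big| .$$
The total variation of $g$ on $[0,\pi]$ is at most $2\log(2t)+\log\kappa$. The arcsine law satisfies $\mathbb P(|\cos\xi-x|<y)=O(\sqrt y)$ uniformly in $x$. By equalization,
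$$\mathbb Eg(\xi)=\log\rho+\int_0^{1/t}\mathbb P(|\cos\xi-x|<y)\,\frac{dy}y=\log\rho+O(t^{-1/2}).$$
Integration by parts bounds $\frac1t\sum_{j<t}g(\vartheta_j)-\mathbb Eg(\xi)$ by $\Delta_t$ times the variation of $g$. Since $t^{3/5}\log(2t)=O(t^{2/3})$, the lemma follows. ∎

The *phase* of $G$ is $\omega/\|G\|$, which is infinite for $G=0$. A *cell* is an interval $(k\pi,(k+1)\pi)$ with an integer $k\ge1$. A *$\gamma$-flat curve* is a $C^1$ map $\theta\mapsto G(\theta)$ on a cell such that $G(\theta)$ has phase $\theta$ and $\|G'(\theta)\|\le\gamma\|G(\theta)\|$. We write $r=1/\beta$.

**Lemma 10 (One step on a flat curve).** *There are $C_1,\zeta_\star>0$, depending only on $\kappa$, such that the following holds for $0<\zeta\le\zeta_\star$. Let $G(\cdot)$ be a $\zeta^4$-flat curve, and let $\theta^+$ be the phase of $G^+=G-r(\theta)\mathcal AG$. Suppose that $\theta^+\ge\zeta^{-10}$ throughout the cell.*

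*Then the cell contains finitely many disjoint open intervals, called children. Each has length at most $\zeta$, their total length is at least $\pi(1-C_1\zeta)$, and on each child $\mathcal I$:*

*(a) $\theta^+$ is a $C^1$ diffeomorphism onto a cell, and $G^+$ is $(\zeta/4)^4$-flat as a function of $\theta^+$;*

*(b) $|d\theta^+/d\theta|\le e^{C_1\zeta}\pi/|\mathcal I|$.*

*Proof.* *Step 1. Removing the critical points.* Let $Y=G/\|G\|$, so that $\|Y'\|\le\zeta^4$. Put
$$m_1=\langle Y,\mathcal AY\rangle,\qquad m_2=\|\mathcal AY\|^2\in[\mu^2,1],\qquad r_\star=m_1/m_2\in[1,1/\mu].$$
These three functions have derivatives $O(\zeta^4)$. The function $r$ maps the closed cell bijectively onto $[1,1/\mu]$. Let $\theta_\star$ be the point at which $r$ equals the value of $r_\star$ at the midpoint of the cell.

Let $\mathcal C$ consist of the points of the cell at distance at least $\zeta$ from $\theta_\star$ and from both endpoints. It is a union of at most two compact intervals, of total length at least $\pi-4\zeta$. On $\mathcal C$ we have $|\sin\theta|\ge\sin\zeta$ and $|\cos\theta-\cos\theta_\star|\ge1-\cos\zeta$. For small $\zeta$, it follows that
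$$|r'|\ge c\zeta,\qquad|r-r_\star|\ge c\zeta^2\qquad\text{on }\mathcal C .$$

*Step 2. Expansion.* Define
$$y=\frac{\|G^+\|^2}{\|G\|^2}=1-2rm_1+r^2m_2,\qquad F=r'm_2(r-r_\star).$$
Since $m_1^2\le m_2$, we have $y\ge m_2(r-r_\star)^2$. Thus $c\zeta^4\le y=O(1)$ and $|F|\ge c\zeta^3$ on $\mathcal C$. Also $y'=2F+O(\zeta^4)$ and $|(\log\|G\|)'|\le\zeta^4$. Differentiating $\theta^+=\omega/(\|G\|\sqrt y)$ gives
$$\frac{d\theta^+}{d\theta}=-\theta^+\,\frac{F+O(\zeta^4)}y=-\frac{\theta^+F}y\,\big(1+O(\zeta)\big).\tag{6}$$
The modulus of (6) is at least $c\zeta^{-7}$, so $\theta^+$ is strictly monotone on each component of $\mathcal C$.

In each component, take as children the preimages of the cells that its image contains. Every child has length $O(\zeta^7)$. The children cover $\mathcal C$ except for finitely many points and at most four intervals of length $O(\zeta^7)$. This proves the statements about lengths.

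*Step 3. Flatness and distortion.* On $\mathcal C$, $\|dG^+/d\theta\|=O(\|G\|)=O(\zeta^{-2}\|G^+\|)$. Hence $\|dG^+/d\theta^+\|=O(\zeta^5\|G^+\|)$, which gives (a) for small $\zeta$.

The functions $F$ and $y$ have derivatives $O(1)$, so they vary by $O(\zeta^7)$ on a child. Their relative variations are therefore $O(\zeta^4)$ and $O(\zeta^3)$. The relative variation of $\theta^+$ is at most $\pi\zeta^{10}$. By (6), $|d\theta^+/d\theta|$ varies by a factor $1+O(\zeta)$ on a child $\mathcal I$. Its mean over $\mathcal I$ is $\pi/|\mathcal I|$, which gives (b). ∎

**Proof of Theorem 3.** *Step 1. Parameters.* Let $\delta'=\delta/24$, and take $B$, $b_t$, and $\mathcal E$ from Lemma 9, with $b_0=1$. Put $\zeta_t=\zeta_0/(t+1)^2$, where $\zeta_0\le\min\{1/2,\zeta_\star\}$ is so small that $C_1\sum_t\zeta_t\le\delta'$. Note that $\zeta_{t+1}\ge\zeta_t/4$. Define
$$\omega_0=\sup_{t\ge0}\,2\kappa\,b_t\,\zeta_t^{-10},$$
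which is finite because $\rho<1$.

Fix a cell contained in $[\omega/(2K),\infty)$. On it, the curve $G_0(\theta_0)=(\omega/\theta_0)W$ has norm at most $2K$. It is $\zeta_0^4$-flat, since $\theta_0\ge\omega_0/2\ge\zeta_0^{-10}$. We write $\theta_t$ for the phase of $G_t$.

*Step 2. A tree of intervals.* We build a tree whose root is this cell. A node at depth $t$ is an interval of initial phases on which $\theta_0\mapsto\theta_t$ is a $C^1$ diffeomorphism onto a cell, and on which $G_t$ is $\zeta_t^4$-flat as a function of $\theta_t$. We call the node *good* if $\|G_j\|\le b_j\|G_0\|$ on it for all $j\le t$. The root is good.

On a good node, $\|G_{t+1}\|\le\kappa\|G_t\|\le2K\kappa b_t$, so $\theta_{t+1}\ge\zeta_t^{-10}$. Lemma 10 applies with $\zeta=\zeta_t$, and the preimages of its children under $\theta_0\mapsto\theta_t$ are the nodes below it at depth $t+1$. A node that is not good has no descendants.

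*Step 3. A random descent.* We descend from the root using the variables $\xi_t$. At a good node of depth $t$, consider the point of its cell whose cosine is $\cos\xi_t$. This point is uniform on the cell. We move to the child that contains it, and we stop if there is none. The probability of ever stopping at a good node is at most $C_1\sum_t\zeta_t\le\delta'$.

Suppose that the descent reaches a node at depth $T$. For every initial phase in this node and every $j<T$, the angle $\vartheta_j=\arccos(\cos\theta_j)$ is within $\zeta_j$ of $\xi_j$, because the child chosen at step $j$ has length at most $\zeta_j$. Moreover,
$$G_t=\prod_{j<t}\big(I-\mathcal A/\beta(\vartheta_j)\big)\,G_0\qquad(t\le T).$$
On $\mathcal E$, Lemma 9 shows that this node is good. For every $T$, the descent therefore reaches a good node of depth $T$ with probability at least $1-2\delta'$.

*Step 4. From probability to length.* Consider a node at depth $T$, and let $\mathcal I_0,\ldots,\mathcal I_{T-1}$ be the children along the path to it. The descent reaches it with probability $\prod_{t<T}(|\mathcal I_t|/\pi)$. By Lemma 10(b) and the chain rule,
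$$\Big|\frac{d\theta_T}{d\theta_0}\Big|\le e^{\delta'}\prod_{t<T}\frac\pi{|\mathcal I_t|}$$
on the node. Its image has length $\pi$, so its own length is at least $\pi e^{-\delta'}$ times that probability. The good nodes of depth $T$ thus have total length at least $\pi e^{-\delta'}(1-2\delta')\ge\pi(1-3\delta')$. Their unions decrease with $T$, and (4) holds on the intersection. Hence (4) fails on at most a fraction $3\delta'$ of the root cell.

*Step 5. Conclusion.* The derivative of $\sigma=\omega/\theta_0$ varies by a factor of at most $4$ on a cell. So (4) fails on at most a fraction $12\delta'$ of the corresponding interval of $\sigma$. As the root cell varies, these intervals are disjoint and lie in $(0,2K]$. They cover $(0,K]$ up to a countable set, because $\omega/(2K)\ge\pi$. The exceptional set has measure at most $24\delta'K=\delta K$. ∎

## D. Proofs of the lower bounds

A spectral update can be written as $\Phi(G_s)=G_sP_s$, where $P_s=V\operatorname{diag}(g_i/\sigma_i)V^\top$ is positive semidefinite and its nonzero eigenvalues are the gains. Hence
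$$E_{s+1}=E_s-\alpha HE_sP_s.\tag{7}$$

**Proof of Proposition 4.** Let $\alpha H$ be diagonal with the eigenvalues $\lambda_j=\beta(j\pi/t)$, $0\le j\le t$, each of multiplicity $m$. Let $E^{(j)}$ be the corresponding $m\times n$ blocks of $E$. By (7),
$$E_t^{(j)}=E_0^{(j)}\,\Pi(\lambda_j),\qquad\Pi(\lambda)=(I-\lambda P_0)\cdots(I-\lambda P_{t-1}).$$
The matrix polynomial $\Pi$ has degree at most $t$, and $\Pi(0)=I$. With the Lagrange polynomials $\Lambda_j$ of the nodes $\lambda_j$, we get $I=\sum_j\Lambda_j(0)\Pi(\lambda_j)$.

The signs of $\Lambda_j(0)$ alternate, because $0$ lies outside $[\mu,L]$. The Chebyshev polynomial of degree $t$ for this interval takes the values $(-1)^j$ at the nodes. Interpolating it at $0$ gives
$$\sum_j|\Lambda_j(0)|=\tfrac12(\rho^t+\rho^{-t})\le\rho^{-t}.$$
Hence $\|\Pi(\lambda_j)\|_{\mathrm F}\ge\rho^t\sqrt n$ for some $j$.

This holds for all matrices $P_s$, so by homogeneity we may take $E_0$ to be the Gaussian matrix itself. By the law of large numbers, with probability tending to one, $\frac m2I\preceq E_0^{(j)\top}E_0^{(j)}\preceq2mI$ for all $j$. On this event, $\|E_t\|_{\mathrm F}^2\ge\frac12mn\rho^{2t}$ and $\|E_0\|_{\mathrm F}^2\le2(t+1)mn$. ∎

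*Remark.* Momentum methods and conjugate gradients step along scalar linear combinations of past gradients. For them $\Pi$ is a scalar polynomial, and the same argument gives $\|E_t\|_{\mathrm F}\ge\rho^t\min_j\|E_0^{(j)}\|_{\mathrm F}$ for every $n$. They therefore obey the bound of Proposition 4 also for $n=d$, where Theorem 1 needs four steps.

**Proof of Proposition 5.** (a) By (7), $v^\top E_{t+1}=v^\top E_t(I-\mu P_t)$, and $I-\mu P_t\succeq(1-2/\kappa)I$.

(b) Let $r(\sigma)$ be the gain of $\Phi$ at a rank-one gradient with singular value $\sigma$. Suppose that $r(\sigma)\in[2/L,2/\mu]$ for some $\sigma$. Then the problem in which $\alpha$ times the Hessian equals $(2/r(\sigma))I$ is admissible. On it, a rank-one gradient of norm $\sigma$ changes sign at every step and does not converge, contrary to the hypothesis.

So every $\sigma$ has $r(\sigma)<2/L$ or $r(\sigma)>2/\mu$. In both cases $|1-\mu r(\sigma)|\ge1-2/\kappa$. An error of the form $vz^\top$ keeps this form, and each step multiplies it by $1-\mu r(\|G_t\|_{\mathrm F})$. ∎
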